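# Reaching self-fulfilling prophecies in shared facilities: one assistant for all utilities, and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congestion forecast changes the congestion it predicts. Geiger et al. (2019) proved that, for a large population with polynomial utilities and constant signals, some probabilistic forecast is nevertheless exactly right. That forecast depends on utilities the forecaster does not know. We ask: (1) how generally does such a self-fulfilling prophecy exist, and (2) how fast can it be reached from aggregate outcomes alone?

For (1), we extend the theorem to continuous utilities and stochastic public and private signals. For (2), our main result, we show that a single assistant has prediction loss $O(t^{-1/4}\log^2t)$ at stage $t$ in every instance of the original theorem. The same exponent holds for Lipschitz utilities with taste shocks, where the equilibrium gap is $\tilde O(t^{-1/2})$. No contraction, monotonicity or potential is assumed. Both exponents are optimal, even with two slots and utilities that never increase with congestion.

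## 1 INTRODUCTION

An assistant publishes a forecast $A$ of the load on a road, a train or a cafeteria. Each user picks the slot that looks best under $A$, and together these choices produce the load $Y$. The forecast is a *self-fulfilling prophecy* if $Y$ then has distribution $A$.

Geiger et al. (2019) showed that such prophecies implement Bayesian Nash equilibria (BNE). Their Theorem 2 states that one exists in a large-scale setting. The proof uses a fixed point theorem in a space of measures, and does not say how an assistant ignorant of the utilities could find the fixed point. Their large-scale algorithm has guarantees only for point forecasts in a linear model.

**Main goals and contributions:** We aim to widen the existence theorem (Goal 1), and to replace "for every population there is an accurate assistant" by "one assistant becomes accurate for every population", at the best possible rate (Goal 2).

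- Prophecies exist for continuous utilities and stochastic signals (Theorem 1). Geiger et al. left the latter extension open.
- Prophecies can be reached at rate $\tilde O(t^{-1/4})$ (Theorem 2). The exponent does not depend on the number of slots or the degree of the utilities. One assistant covers all instances of the original theorem (Corollary 1).
- No assistant has a better exponent over the classes of Theorem 2 (Theorem 3).

**Closest related research:** In *performative prediction*, retraining converges when it is a contraction (Perdomo et al., 2020). Slightly beyond that regime, finding a stable point of a general response map takes exponentially many queries in the dimension (Anagnostides et al., 2026, using Hirsch et al., 1989). Perdomo (2025) and Farina and Perdomo (2026a,b) obtain fast rates for arbitrary responses by randomizing the predictor. Their guarantees are averages over the random draw, relative to a fixed class of tests or competitors. We bound the distance between the distribution actually announced and the one it causes.

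*Continuously calibrated* public forecasts lead to approximate Nash play (Kakade and Foster, 2008; Foster and Hart, 2018, 2021). Those general procedures cover the forecast space, at a cost exponential in its dimension. Our forecast space is infinite-dimensional. To our knowledge, neither the rate proved here nor the matching lower bound was known.

## 2 PRELIMINARIES AND SETTING

**Notation:** $C,c$ denote positive absolute constants that may change between lines. The Euclidean norm is $|\cdot|$, and $\delta_y$ is a point mass. The slots are $0,\dots,K-1$. We write $\Delta$ for the simplex of load vectors, and $\mathcal A$ for the probability measures on $\Delta$ with the weak topology.

### 2.1 General setting and assistant-based system

**Setting 1.** There is a public signal $V$ and a space of user types $s$, both standard Borel. A type includes the user's private signal. Type $s$ has utility $U_s(k,v,y)$ for slot $k$, jointly measurable and continuous in the load $y\in\Delta$. The population is an unobserved random probability measure $R$ on types, independent of $V$. We put $\rho=\mathbb E R$ and $U_s(k,v,a)=\int U_s(k,v,y)\,a(dy)$.

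Independence is a normalization. If the population depends on $V$, write the type of user $i\in[0,1]$ as $\chi(V,\omega,i)$ with $\omega$ independent of $V$. Then take $(\omega,i)$ as the type and absorb $\chi$ into the utility.

**Definition 1 (Assistant-based system).** Given $v$ and a forecast $a\in\mathcal A$, type $s$ chooses the lowest maximizer $B_s(v,a)$ of $U_s(\cdot,v,a)$. The outcome is $g_R(v,a)\in\Delta$, where
$$g_R(v,a)_k=R\{s:B_s(v,a)=k\}.$$
Its law is $F(v,a)$. An instance is *diverse* if $\rho\{s:U_s(k,v,a)=U_s(l,v,a)\}=0$ for all $v,a$ and $k\ne l$.

We call the instances in Theorem 2 of Geiger et al. *polynomial instances*. There, $V$ is constant, $s\in[0,1]$, $R$ has a continuous, uniformly bounded density, and the utilities are polynomials in $(s,y)$. In each difference $U_s(k,y)-U_s(l,y)$, some positive power of $s$ has a nonzero constant coefficient. These instances are diverse.

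### 2.2 Objective functions

Let $\|z\|=\|z\|_1+|z|$. We use the energy distance
$$d(P,Q)^2=-\iint\|y-y'\|\,(P-Q)(dy)\,(P-Q)(dy').$$
It is weakly continuous and vanishes only when $P=Q$. Its Euclidean part is nonnegative, and its $\ell_1$ part is twice the sum of squared $L^2$ distances between marginal distribution functions (Székely and Rizzo, 2013). In particular, $d$ dominates the Wasserstein distance $W_1$ between the loads of any one slot.

- The **prediction loss** of $a$ is $d(F(v,a),a)$. A measurable policy $\pi$ is a *self-fulfilling prophecy* if $F(v,\pi(v))=\pi(v)$ for all $v$.
- The **equilibrium gap** of $a$ is
$$\mathrm{Gap}(v,a)=\int\Big[\max_kU_s(k,v,F(v,a))-U_s\big(B_s(v,a),v,F(v,a)\big)\Big]\rho(ds).$$

Suppose users are negligible and private signals add nothing to $V$ for predicting the load (*assistant-separability* in Geiger et al.). Then the gap is the average gain from deviating, and zero gap means BNE.

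## 3 EXISTENCE OF PROPHECIES – ANALYSIS

**Goal 1.** *Free the existence theorem from polynomial utilities and constant signals.*

**Theorem 1 (General Prophecy Existence).** *Every diverse instance of Setting 1 has a self-fulfilling prophecy. Its equilibrium gap is zero.*

**Proof idea and interpretation:** The proof, in Appendix A, follows the fixed point approach of Geiger et al. Dominated convergence replaces their analysis of polynomial roots, and measurable selection handles $V$. Diversity is needed only for $\rho$, so each realized population may even be finite.

## 4 SETTING FOR ALGORITHM PART – UNKNOWN POPULATIONS

Let $(V^t,R^t)$ be independent copies of $(V,R)$. At stage $t$, the assistant sees $V^t$, announces $A^t$, and observes only $Y^t=g_{R^t}(V^t,A^t)$. It may randomize. Put
$$L^t=\mathbb E\,d\big(F(V^t,A^t),A^t\big),\qquad \mathrm{Gap}^t=\mathbb E\,\mathrm{Gap}(V^t,A^t).$$
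The distance is inside the expectation, so errors of different forecasts cannot cancel.

We consider two quantitative forms of diversity. In both, $\Lambda\ge2$.

**Setting 2 (Feature class $\mathcal P(\varphi,\alpha,\Lambda)$).** A map $\varphi(v,y)\in[0,1]^D$ is given, measurable in $v$ and continuous in $y$, together with $\alpha\in(0,1]$. Utilities have the form $U_s(k,v,y)=b_{s,k}+\langle w_{s,k},\varphi(v,y)\rangle$. For all $v,a$, $k\neq l$ and $\eta\in(0,1]$,
$$\rho\big\{s:|U_s(k,v,a)-U_s(l,v,a)|\le\eta\,\|w_{s,k}-w_{s,l}\|_1\big\}\le\Lambda\eta^\alpha.\tag{1}$$

**Setting 3 (Lipschitz class $\mathcal L(\Lambda)$).** The signal $V$ is constant. A type consists of a *group* $(u_k,\sigma_k)_k$ and tastes $\theta$, with
$$U_s(k,y)=u_k(y_k)+\theta_k,\qquad\theta_0=0.$$
Each $u_k:[0,1]\to[-2,2]$ is 1-Lipschitz. Under $R$, given the group, $\theta_1,\dots,\theta_{K-1}$ are independent with distribution functions $\sigma_k$. These are supported on $[-1,1]$ and have densities at most $\Lambda$.

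In both classes, the law of $R$ is otherwise arbitrary and is unknown to the assistant.

## 5 AN ASSISTANT ALGORITHM WITH OPTIMAL GUARANTEES

**Goal 2.** *Determine how fast an assistant can make $L^t$ and $\mathrm{Gap}^t$ small.*

### 5.1 Attainment step

The assistant keeps a finite set $\mathcal G_*$ of candidate responses $g(v,a)\in\Delta$, each continuous in $a$. The candidates are the leaves of a tree of increasingly fine nets, specified in Appendix B.

> **Algorithm 1 (one run of $T$ stages).** At each stage $t$:
>
> 1. Let $\nu^t$ be the distribution on $\mathcal G_*$ obtained by running exponential weights at every node of the tree.
> 2. Announce a solution of $A^t=\sum_g\nu^t(g)\,\delta_{g(V^t,A^t)}$.
> 3. Observe $Y^t$. Give candidate $g$ the gain $\psi^t(g(V^t,A^t))$, where
> $$\psi^t(y)=\int\|y-y'\|\,A^t(dy')-\|y-Y^t\|.$$

**Theorem 2 (Prophecy Attainment).** *For each class below there is an assistant such that, in every instance of the class and for all $t\ge2$:*

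*(a) in $\mathcal P(\varphi,\alpha,\Lambda)$,*
$$L^t\le CKD^{3/4}\alpha^{-1/2}\log(K\Lambda t)\;t^{-1/4};$$

*(b) in $\mathcal L(\Lambda)$,*
$$L^t\le CK^{3/2}\Lambda^{1/2}\log^2(Kt)\;t^{-1/4},\qquad \mathrm{Gap}^t\le CK^5\Lambda^2\log^4(Kt)\;t^{-1/2}.$$

**Corollary 1 (One Assistant for All Polynomial Instances).** *For each $K$ there is one assistant such that every polynomial instance has $L^t=O(t^{-1/4}\log^2t)$ and $\mathrm{Gap}^t\to0$. The implied constant depends on the instance. The assistant does not even need the degree.*

**Proof idea and interpretation:** Step 2 announces a prophecy for a simulated population. Its squared error in the real population equals the expected advantage of the real population over the simulated one, measured by $\psi^t$. Total squared error is therefore bounded by regret. Regret is about $\sqrt T$ because an aggregate response is an average of individual choices, and about $\delta^{-2}$ sampled users reproduce it within $\delta$. General response maps lack this structure.

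### 5.2 Optimality step

**Theorem 3 (Lower Bound).** *Let $K=2$, let $V$ be constant, and let $t\ge C$.*

*(a) For every $\Lambda\ge C$ and every assistant, there is an instance of $\mathcal L(\Lambda)$ in which, with probability at least $1/2$, all $j\le t$ satisfy*
$$\min\big\{d(F(A^j),A^j)^2,\ \mathrm{Gap}(A^j)\big\}\ \ge\ t^{-1/2-C\Lambda^{-1/3}}(\log t)^{-C}.$$

*(b) The same holds with the bound $t^{-1/2}(\log t)^{-C}$ in $\mathcal P(\varphi,1,\Lambda)$, for $\varphi=(y_1,y_1^2,\dots,y_1^D)$ and suitable $D,\Lambda$ depending only on $t$, with $D,\log\Lambda\le C\log^4t$.*

*In both cases, each user's utility for a slot is nonincreasing in that slot's load.*

Thus $1/4$ and $1/2$ are the best exponents valid for every fixed $\Lambda$ in Theorem 2(b). For $\Lambda=\log^3t$, and for the class in Theorem 3(b), the upper and lower bounds on $L^t$ agree up to powers of $\log t$.

**Proof idea and interpretation:** Appendix C hides all approximate prophecies at the end of a random path with $n$ pieces. The pieces are nearly orthogonal in Fourier space. A population of total mass one can therefore encode each piece with strength about $n^{-1/2}$, rather than $1/n$. Discovering one piece then takes about $n$ noisy observations. Hence the loss stays near $n^{-1/2}$ for about $n^2$ stages.

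## 6 REMARKS AND FURTHER RELATED WORK

**Remarks on the assumptions:** We count stages, not computation. Algorithm 1 uses very large nets and solves fixed point problems. We also assume independent stages. For a fixed $\Lambda$, our exponents differ by $O(\Lambda^{-1/3})$. Theorem 3 concerns the classes of Theorem 2 and does not exclude faster convergence in a particular polynomial instance.

**Origins of the methods:** Announcing a fixed point against a learned test comes from Kakade and Foster (2008) and Vovk et al. (2005). Exponential weights on a tree of nets appears in Cesa-Bianchi et al. (2017). The sampling argument is Maurey's (Pisier, 1981). Rivkin et al. (2026) count best-response partitions of a grid, as we do, in order to bound swap regret.

The field around our path adapts Hirsch et al. (1989); see also Rubinstein (2016). Anagnostides et al. (2026) embed hard maps as small perturbations of the identity. The Fourier representation follows Barron (1993). Multiplying the length of a hidden chain by the cost of noise is the strategy of Arjevani et al. (2023) for nonconvex optimization.

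## 7 CONCLUSIONS

Self-fulfilling prophecies exist under diversity and continuity alone. In the classes studied here, they can also be learned from aggregate loads. About $\varepsilon^{-4}$ stages give accuracy $\varepsilon$, and in the Lipschitz class about $\varepsilon^{-2}$ stages give equilibrium gap $\varepsilon$. Neither exponent can be lowered in general.

# Appendix

## A Proof for Section 3

We use the following case of the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). A real function that is measurable in a parameter and continuous on a compact metric space has a minimizer depending measurably on the parameter.

**Proof of Theorem 1.** Fix $v$ and let $a_j\to a$. Then $U_s(k,v,a_j)\to U_s(k,v,a)$ for all $s,k$. By diversity, $B_s(v,a_j)=B_s(v,a)$ eventually, for $\rho$-almost every $s$. Hence
$$\mathbb E\|g_R(v,a_j)-g_R(v,a)\|_1\le2\rho\{s:B_s(v,a_j)\ne B_s(v,a)\}\to0.$$
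So $F(v,\cdot)$ is a continuous self-map of the compact convex set $\mathcal A$. It has a fixed point by the Schauder–Tychonoff theorem. A measurable minimizer of $d(F(v,a),a)$ is then a prophecy. Its gap is zero by the definition of $B_s$. ∎

## B Proofs for Section 5.1

### B.1 From regret to accuracy

Let $\mathcal G$ be a class of maps $g(v,a)\in\Delta$, measurable in $v$ and continuous in $a$. Give it the distance $\sup_{v,a}\|g-g'\|_1$.

**Lemma 1.** *Let $T\ge2$ and $Q\ge1$. Suppose that:*

1. *for $1/(2T)\le\delta\le1$, the class $\mathcal G$ has a $\delta$-net of size at most $\exp(Q/\delta^2)$;*
2. *there is a random $\tilde g_R\in\mathcal G$ with $\mathbb E\|g_R(v,a)-\tilde g_R(v,a)\|_1\le1/T$ for all $v,a$.*

*Then Algorithm 1 can be run, knowing only $\mathcal G$, $Q$ and $T$, so that*
$$\sum_{t\le T}\mathbb E\,d(F(V^t,A^t),A^t)^2\le C\sqrt{QT}\log T.$$

*Proof.* Put $\delta_j=2^{1-j}$ and $J=\lceil\log_2T\rceil+1$. Level $0$ of the tree is any single element of $\mathcal G$. For $1\le j\le J$, level $j$ is a $\delta_j$-net. Join each node to a nearest node on the preceding level. Let $\mathcal G_*$ be level $J$, and discard nodes with no descendant there.

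Step 2 has a solution by Brouwer's theorem, applied on $\Delta^{\mathcal G_*}$ to
$$(y_g)_g\mapsto\Big(g\big(V^t,\textstyle\sum_{g'}\nu^t(g')\delta_{y_{g'}}\big)\Big)_g.$$
We choose the solution measurably, as in Appendix A.

Each inner node weights its children, and its gain is the weighted average of theirs. The weight $\nu^t(g)$ is the product of the weights along the path to $g$. By step 2, the root has gain $\int\psi^t\,dA^t$.

Exponential weights over $N$ options has regret at most $b\sqrt{T\log N/2}$ on every sequence whose gains lie, in each round, in an interval of length $b$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The leaves below a level-$j$ node are within $2\delta_j$ of it, and $\psi^t$ is 4-Lipschitz for $\|\cdot\|_1$. At that node we may thus take $b=16\delta_j$ and $\log N\le Q/\delta_{j+1}^2$. Adding the regrets along a path gives, for every leaf $g$ and every history,
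$$\sum_{t\le T}\Big[\psi^t(g(V^t,A^t))-\int\psi^t\,dA^t\Big]\le CJ\sqrt{QT}.\tag{2}$$

Write $F^t=F(V^t,A^t)$. Take an independent copy $R'$ of $R$, apply (2) to a leaf nearest to $\tilde g_{R'}$, and average over $R'$. The two approximations cost at most $8/T$ per stage, so
$$\sum_{t\le T}\int\psi^t\,d(F^t-A^t)\le CJ\sqrt{QT}+8.$$
Given the past and $(V^t,A^t)$, the outcome $Y^t$ has law $F^t$. The conditional expectation of $\psi^t(y)$ is therefore $-\int\|y-y'\|(F^t-A^t)(dy')$. Hence the $t$-th summand has conditional expectation $d(F^t,A^t)^2$. ∎

### B.2 Covering the aggregate responses

Centers of covering balls may lie outside the covered set. Moving them inside at most doubles the radius.

**Lemma 2.** *Suppose a matrix has entries in $[-b,b]$, at most $N_1$ distinct rows and at most $N_2$ distinct columns. The convex hull of its rows has a sup-norm $\delta$-cover of log-size at most $C(b/\delta)^2\log N_1\log(2N_2)$.*

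*Proof.* For $\delta\ge b$, one ball suffices. Otherwise, sample $j=\lceil2(b/\delta)^2\log(4N_2)\rceil$ rows from a given mixture. By Hoeffding's inequality and a union bound, their average is within $\delta$ of the mixture with positive probability. There are at most $N_1^j$ such averages. ∎

**Lemma 3.** *The hypotheses of Lemma 1 hold with $Q=CK^4D^3\alpha^{-2}\log^2(K\Lambda T)$ in $\mathcal P(\varphi,\alpha,\Lambda)$, and with $Q=CK^6\Lambda^2\log^6(KT)$ in $\mathcal L(\Lambda)$.*

*Proof.* **Feature class.** Put $\eta=(K^2\Lambda T)^{-1/\alpha}$. Let $\mathcal M$ be a sup-norm $\eta/2$-net of $[0,1]^D$ with at most $(2/\eta)^D$ points. For $m\in\mathcal M$, let $g_R[m]$ be the outcome when users replace $\int\varphi(v,y)a(dy)$ by $m$. Define
$$\tilde g_R(v,a)=\sum_{m\in\mathcal M}\lambda_m(v,a)\,g_R[m],\qquad \lambda_m(v,a)\propto\Big(\eta-\big\|m-\textstyle\int\varphi\,da\big\|_\infty\Big)_+,$$
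with weights summing to one. Let $\mathcal G$ consist of these maps for all distributions of coefficients $(b_k,w_k)_k$.

If $\lambda_m(v,a)>0$, a type can choose differently at $m$ and at $(v,a)$ only if it lies in the set in (1) for some pair $k,l$. These types have $\rho$-mass at most $K^2\Lambda\eta^\alpha/2=1/(2T)$. This proves hypothesis 2.

A type's choices on $\mathcal M$ are determined by at most $K^2$ halfspaces. By Sauer's lemma, there are at most $(|\mathcal M|+1)^{(D+1)K^2}$ choice patterns. Use the patterns as rows and the pairs $(m,k)$ as columns of a zero-one matrix. Lemma 2 at accuracy $\delta/(2K)$ gives hypothesis 1, since $\log|\mathcal M|\le CD\alpha^{-1}\log(K\Lambda T)$.

**Lipschitz class.** Consider the matrix $M$ whose rows are all groups, whose columns are pairs $(a,k)$, and whose entries are choice probabilities. Let $\mathcal G$ consist of all mixtures of rows, and take $\tilde g_R=g_R$.

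Changing one $\sigma_l$ by at most $\eta$ changes an entry by at most $\eta$. Indeed, given the other tastes, each slot is chosen on a half-line of values of $\theta_l$. Changing every expected utility by at most $\eta$ amounts to shifting each taste by at most $2\eta$. It therefore changes an entry by at most $2K\Lambda\eta$. In particular, the members of $\mathcal G$ are continuous.

Rounding to lattice paths gives $\eta$-nets of log-size $C/\eta$ for the functions $u_k$, and $C\Lambda/\eta$ for the $\sigma_k$. It also gives log-size $C/\eta$ for distributions on $[0,1]$ under $W_1$. Thus both the rows and the columns of $M$ have sup-norm $\eta$-nets of log-size at most $Q_0/\eta$, where $Q_0=CK^2\Lambda$.

Let $M^{ij}$ be $M$ with rows rounded to the $2^{-i}$-net and columns rounded to the $2^{-j}$-net. Put $M^{ij}=0$ if an index is $-1$, and set
$$Z^{ij}=M^{ij}-M^{i-1,j}-M^{i,j-1}+M^{i-1,j-1}.$$
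Then $\sum_{0\le i,j\le J}Z^{ij}=M^{JJ}$ is within $2^{1-J}$ of $M$. The entries of $Z^{ij}$ are bounded by $6\cdot2^{-\max(i,j)}$. It has at most $\exp(2^{i+1}Q_0)$ distinct rows and $\exp(2^{j+1}Q_0)$ distinct columns.

By Lemma 2, the mixtures of its rows have a $\delta'$-cover of log-size at most $CQ_0^2/\delta'^2$, uniformly in $i,j$. Take $J=\lceil\log_2(8K/\delta)\rceil$ and $\delta'=\delta/(4K(J+1)^2)$. Adding the $(J+1)^2$ covers proves hypothesis 1. ∎

### B.3 Theorem 2 and Corollary 1

**Proof of Theorem 2.** Divide time into epochs of length $2T$, for $T=2,4,8,\dots$. In each epoch, perform one run of length $T$, starting uniformly at random among the first $T$ stages. At every other stage, reuse the rule $v\mapsto A$ from a uniformly random step of the previous run. In the first epoch, use any rule at those stages.

The law of a run does not depend on its starting time. A given stage coincides with a given step of the current run with probability at most $1/T$. Its expected squared loss is therefore at most the average for the current run plus the average for the previous run. Since $T$ is comparable to $t$, Lemma 1 yields
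$$\mathbb E\,d(F(V^t,A^t),A^t)^2\le C\sqrt{Q/t}\,\log t.\tag{3}$$
The first epoch is covered by enlarging $C$. Lemma 3 and Jensen's inequality now give both bounds on $L^t$.

In $\mathcal L(\Lambda)$, put $\eta=d(F(a),a)$. Each expected utility changes by at most $\eta$ between $a$ and $F(a)$. A user thus loses at most $2\eta$, and loses only if two slots are within $2\eta$ of each other under $a$. For each pair of slots, this has probability at most $4\Lambda\eta$. Hence
$$\mathrm{Gap}(a)\le4K^2\Lambda\,d(F(a),a)^2.\tag{4}$$
Combining (3) and (4) finishes the proof. ∎

**Proof of Corollary 1.** Fix a polynomial instance. The polynomials $s\mapsto U_s(k,a)-U_s(l,a)$ have degree at most some $j$, and each has a fixed nonzero coefficient. Their sup norms on $[0,1]$ are therefore bounded below, uniformly in $a$.

Remez's inequality states that a polynomial of degree at most $j$ which is bounded by $\eta$ on a subset of $[0,1]$ of measure $\mu$ is bounded by $(4/\mu)^j\eta$ on $[0,1]$. The density of $\rho$ and the coefficients $w_{s,k}$ are bounded. So (1) holds for monomial features, with $\alpha=1/j$ and some $\Lambda$.

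In an epoch with large $T$, use all monomials up to the largest degree for which $D\le\log T$. Take $\alpha=1/\log\log T$ and $\Lambda=T$. Every polynomial instance belongs to all but finitely many of these classes. Thus (3) gives $L^t=O(t^{-1/4}\log^2t)$.

By compactness of $\mathcal A$, any fixed moments of two measures are uniformly close when their distance $d$ is small. The gap is bounded by a constant times finitely many moment differences. Hence $\mathrm{Gap}^t\to0$. ∎

## C Proof for Section 5.2

Symbols introduced here are local to this appendix. Let $t$ be large, put $\ell=\log t$, and fix an integer $p$ with $100\le p\le\ell$. Set
$$m=p+2,\qquad n=\lceil\sqrt t\rceil+1,\qquad \zeta=t^{-12/p},\qquad h=\zeta\ell^{-4}.$$
A quantity is *negligible* if it is $O(t^{-b})$ for every $b$. All estimates are uniform in $p$.

### C.1 A random curve

Let $v_0,\dots,v_n$ be independent uniform unit vectors in $\mathbb R^p$. The squared distance of $v_i$ from a fixed three-dimensional subspace has the $\mathrm{Beta}(\frac{p-3}2,\frac32)$ law. So, for any fixed subspace $E$ of dimension at most three,
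$$\mathbb P\big(\mathrm{dist}(v_i,E)\le\zeta\big)\le p\,\zeta^{p-3}\le t^{-11}.\tag{5}$$
Call the vectors *spread* if each is farther than $\zeta$ from the span of any three or fewer others. By (5), this has probability $1-o(1)$.

Fix smooth functions with the following properties:

- $\lambda(-2)=0$, $\lambda'>0$ on $[-2,0)$, and $\lambda=1/4$ on $[0,\infty)$;
- $\beta=0$ on $[-2,-1]$, $0<\beta'\le1$ on $(-1,\infty)$, and $\beta'=1$ on $[0,\infty)$;
- $\chi$ takes values in $[0,1]$, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.

Put $v(s)=v_0$ for $s\le0$. On $[j,j+1]$, for $0\le j<n$, put $v(s)=(1-\chi(s-j))v_j+\chi(s-j)v_{j+1}$. Define
$$\gamma(s)=\lambda(s)\,\frac{(\cos\beta(s),\ \sin\beta(s),\ v(s))}{\sqrt{1+|v(s)|^2}}\in\mathbb R^m,\qquad -2\le s\le n.$$
The curve starts at the origin and is straight on $[-2,-1]$. Its norm $\lambda$ is nondecreasing, and $|\gamma'|,|\gamma''|\le C$. For $s\ge0$, its last $p$ coordinates are a combination of two consecutive $v_i$, with one coefficient at least $1/12$.

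**Lemma 4.** *If the vectors are spread, then $|\gamma(s)-\gamma(s')|\ge c\min(|s-s'|,\zeta)$.*

*Proof.* Let $s<s'$. If $s'-s\ge3$, the two points involve disjoint sets of vectors $v_i$, so their distance is at least $\zeta/12$.

Now let $s'-s<3$. If $s\le-1/2$, then $\lambda(s')-\lambda(s)\ge c(s'-s)$. Otherwise, view the first two coordinates of each point as a complex number. Both moduli are at least $c$, and the arguments differ by an amount between $c(s'-s)$ and $3<\pi$. ∎

Through Section C.4, assume the vectors are spread. The speed of $\gamma$ is then at least $c$, and its curvature is at most $C$. If $\gamma(s_0)$ is nearest to $x$, then $|x-\gamma(s)|\ge\frac12|\gamma(s)-\gamma(s_0)|$. Lemma 4 therefore gives, for every $x$,
$$\int\exp\Big(-\frac{|x-\gamma|^2}{4h^2}\Big)\frac{|d\gamma|}h\le C.\tag{6}$$

### C.2 A field that is small only near the end of the curve

For a unit vector $\tau$, write $z_\perp=z-\langle z,\tau\rangle\tau$. Define
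$$\kappa(z,\tau)=\frac{e^{-|z|^2/2}}{\sqrt{2\pi}}\big[(1-|z_\perp|^2)\tau-z_\perp\big],\qquad H(x)=\int\kappa\Big(\frac{x-\gamma}h,\frac{\gamma'}{|\gamma'|}\Big)\frac{|d\gamma|}h.$$
The kernel is $C$-Lipschitz in $(z,\tau)$ and bounded by $Ce^{-|z|^2/4}$. Hence $|H|\le C$ by (6). Parts of the curve farther than $h\ell$ from $x$ contribute negligibly to $H(x)$.

**Lemma 5.** *If $\mathrm{dist}(x,\gamma([n-1,n]))>h\ell$, then $|H(x)-x/4|\ge h/10$.*

*Proof.* If $x$ is farther than $h\ell$ from the whole curve, then $H(x)$ is negligible and $|x|>h\ell$. This suffices.

Otherwise, let $\gamma(s_0)$ be nearest to $x$, with unit tangent $\tau$. Then $s_0<n-1$ and $|x|/4\le0.065$. By Lemma 4, only an arc of length $Ch\ell$ around $\gamma(s_0)$ contributes non-negligibly. For $r\perp\tau$, put
$$H_0(r)=e^{-|r|^2/2}\big[(1-|r|^2)\tau-r\big].$$

**Case $s_0\le-3/2$.** Write $x=h(u\tau+r)$ with $r\perp\tau$. Integration over a half-line gives $H(x)=\Phi(u)H_0(r)$ up to a negligible error, where $\Phi$ is the standard normal distribution function.

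If $|r|\ge1/2$, the component of $\Phi(u)H_0(r)-x/4$ orthogonal to $\tau$ has length at least $h/8$. If $|r|<1/2$, its component along $\tau$ is at least $0.66\,\Phi(u)-hu/4$. This is at least $h/4$ for $u\le-1$, and at least $0.104-0.065$ for $u>-1$.

**Case $s_0>-3/2$.** Now $x=\gamma(s_0)+hr$ with $r\perp\tau$. We have $|x|\ge c$. We also have $\langle x,\tau\rangle\ge0$, because $|\gamma|$ is nondecreasing.

Replacing the arc by its tangent line changes the arguments of $\kappa$ by $O(h\ell^2)$, on a set of measure $O(\ell)$ under $|d\gamma|/h$. Hence $H(x)=H_0(r)+o(1)$.

If $|r|\le2$, then $|H_0(r)|\ge e^{-2}\sqrt{3/4}>0.11$, so $|H_0(r)-x/4|>0.04$. If $|r|>2$, then $\langle H_0(r),\tau\rangle\le-|H_0(r)|/2$. Therefore
$$|H_0(r)-x/4|\ge\max\big\{|H_0(r)|/2,\ |x|/4-|H_0(r)|\big\}\ge|x|/12\ge c.\qquad∎$$

### C.3 Writing the field as a mixture of waves

Put $M=\sqrt n/h$ and $W=\ell^2/h$.

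**Lemma 6.** *For each $j\le m$ there is a positive measure $\nu_j$ of mass $M$ on pairs $(e,b)$, with $e\in\mathbb R^m$, $|e|\le1$ and $b\in\mathbb R/2\pi\mathbb Z$, such that:*

1. *$\nu_j$ is invariant under $(e,b)\mapsto(-e,-b)$;*
2. *$\hat H_j(x)=\int\cos(W\langle e,x\rangle+b)\,d\nu_j$ differs negligibly from $H_j(x)$, uniformly in $x$.*

*Proof.* Let $\omega$ be standard Gaussian in $\mathbb R^m$. Differentiating $\mathbb Ee^{i\langle\omega,z\rangle}=e^{-|z|^2/2}$ gives $\kappa(z,\tau)=\mathbb E[k(\omega,\tau)e^{i\langle\omega,z\rangle}]$, where
$$k(\omega,\tau)=(2\pi)^{-1/2}\big[(|\omega_\perp|^2-m+2)\tau+i\omega_\perp\big].$$
Thus $H(x)=\mathbb E[Z(\omega)e^{i\langle\omega,x\rangle/h}]$, with
$$Z(\omega)=\int k\big(\omega,\gamma'/|\gamma'|\big)\,e^{-i\langle\omega,\gamma\rangle/h}\,\frac{|d\gamma|}h.$$

Expand $\mathbb E|Z|^2$ as a double integral over the curve. Its integrand is $\mathbb E[P(\omega)e^{i\langle\omega,z\rangle}]$, where $z=(\gamma(s')-\gamma(s))/h$ and $P$ is a polynomial satisfying $|P(u)|\le C(m+|u|^2)^2$ on $\mathbb C^m$. The integrand equals $e^{-|z|^2/2}\,\mathbb EP(\omega+iz)$, so its modulus is at most $Cm^2e^{-|z|^2/4}$. By (6),
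$$\mathbb E|Z|^2\le Cm^2n/h\le M^2.$$

By Cauchy–Schwarz, discarding $|\omega|>\ell^2$ changes $H$ negligibly. Weight the remaining Gaussian measure by $|Z_j(\omega)|$, and map $\omega$ to $(\omega/\ell^2,\arg Z_j(\omega))$. Since $H$ is real, this gives property 2 with mass at most $M$. Symmetrize the measure. Then add equal masses at $(0,\pm\pi/2)$ to reach total mass $M$. ∎

### C.4 The population

**Coordinates of a forecast.** Identify the outcome with the load $y\in[0,1]$ of slot 1. Put $w=1/(2m)$. For $1\le i\le2m$, let $c_i=(i-\frac12)w$ and $J_i=[c_i-\frac w4,c_i+\frac w4]$.

For $j\le m$, choose a 1-Lipschitz function $\varphi_j:[0,1]\to[-1,1]$ equal to $y-c_j$ on $J_j$ and to zero on every other $J_i$. Put $\Gamma=24w^{-2}\sqrt m$ and
$$x_j(a)=\frac{16}{w^2}\Big(\int\varphi_j\,da-\frac12\int_0^1\varphi_j(y)\,dy\Big),\qquad q(a)=\Gamma\Big(\int y\,da-\frac12\Big).$$
For $|e|\le1$, define $I_e(a)=\langle e,x(a)\rangle-q(a)$. The function $y\mapsto I_e(\delta_y)$ is nonincreasing, $2\Gamma$-Lipschitz and bounded by $2\Gamma$. Its expectation under $a$ is $I_e(a)$.

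**Groups.** Let $\sigma:[-2\Gamma,2\Gamma]\to[0,1]$ be nondecreasing and 1-Lipschitz. Extend it to a distribution function supported on $[-4\Gamma,4\Gamma]$ with density at most one. Users in group $(e,\sigma)$ have utility zero for slot 0 and
$$\frac{I_e(\delta_y)-\vartheta}{4\Gamma},\qquad\vartheta\sim\sigma,$$
for slot 1. A share $\sigma(I_e(a))$ of them chooses slot 1.

We also use *stubborn* users, with utility $\pm2+\theta$ for slot 1, zero for slot 0, and $\theta$ uniform on $[-1,1]$. All these groups are allowed in $\mathcal L(4\Gamma)$, and their utilities are nonincreasing in the load.

**The law of $R$.** Put $\varepsilon=1/(8\Gamma WM)$, and let $\mathrm{clip}$ denote projection onto $[-\frac12,\frac12]$. Let $e_1,\dots,e_m$ be the standard basis and $e_{m+j}=-e_j$. Obtain $\nu_{m+j}$ from $\nu_j$ by adding $\pi$ to $b$.

With probability $1/2$, everyone is stubborn and the share in slot 1 is uniform on $[0,1]$. Otherwise, draw $i$ uniformly from $\{1,\dots,2m\}$, and independently draw $\xi$ with density $(1-|\xi|)_+$. The population then contains three parts, each of mass $w/8$:

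1. the group $(e_i,\sigma)$ with $\sigma(u)=\frac12+(1-\frac\varepsilon4)\,\mathrm{clip}(u)$;
2. the groups $(e,\sigma_b)$ with $\sigma_b(u)=\frac12+\frac{u+W^{-1}\cos(Wu+b)}{8\Gamma}$, mixed according to $\nu_i/M$;
3. the groups $(\pm e_i,\sigma)$ with $\sigma(u)=\frac12+\frac u{8\Gamma}$, in equal proportions.

The remaining users are stubborn. Their masses in slots 1 and 0 are $c_i+\frac{w\xi}8-\frac{3w}{16}$ and $1-c_i-\frac{w\xi}8-\frac{3w}{16}$, which are both positive.

Write $x=x(a)$ and $q=q(a)$. By the symmetry of $\nu_i$, the outcome is $Y=c_i+\frac w8(f_i+\xi)$, where
$$f_i=\Big(1-\frac\varepsilon4\Big)\mathrm{clip}\big(\langle e_i,x\rangle-q\big)-\frac q{4\Gamma}+\varepsilon\cos(Wq)\,\langle e_i,\hat H(x)\rangle.\tag{7}$$
Since $|f_i|\le1$, this outcome lies in $J_i$. Thus $F(a)$ has density
$$\frac12+4\sum_{i=1}^{2m}\Big(1-\Big|\frac{8(y-c_i)}w-f_i\Big|\Big)_+,\tag{8}$$
and $x_j(F(a))=f_j$ for $j\le m$.

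**Lemma 7.** *If $\mathrm{dist}(x(a),\gamma([n-1,n]))>h\ell$, then both $\mathrm{Gap}(a)$ and $d(F(a),a)^2$ are at least $t^{-1/2-72/p}\ell^{-C}$.*

*Proof.* Put $x^+=x(F(a))$ and $q^+=q(F(a))$. By (7), each sum $f_j+f_{m+j}$ has the sign of $-q$. Since $q^+=\Gamma w^2\sum_if_i/16$, it follows that $|q^+-q|\ge|q|$.

First evaluate $(f_1,\dots,f_m)-x$ with $q$ replaced by zero. On the cube $[-\frac12,\frac12]^m$, it equals $\varepsilon(\hat H(x)-x/4)$, and Lemma 5 applies. Outside the cube, $\hat H(x)$ is negligible, and some coordinate has modulus at least $\varepsilon/9$. In both cases the norm is at least $\varepsilon h/20$.

Each $f_j$ is 2-Lipschitz in $q$, because $\varepsilon WM=1/(8\Gamma)$. Hence
$$|x^+-x|+2\sqrt m\,|q^+-q|\ge\varepsilon h/20.$$

Now consider the groups in part 3. For each $i\le 2m$, the one with direction $e_i$ has $\rho$-mass $w^2/16$. Its thresholds have density $1/(8\Gamma)$ on $[-2\Gamma,2\Gamma]$. Integrating over thresholds between $I_{e_i}(a)$ and $I_{e_i}(F(a))$, its average gain from deviating is
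$$\frac{\big(I_{e_i}(F(a))-I_{e_i}(a)\big)^2}{64\Gamma^2}.$$
Summing over $i$ gives
$$\mathrm{Gap}(a)\ge\frac{cw^2}{\Gamma^2}\big(|x^+-x|^2+|q^+-q|^2\big)\ge\frac{c\,\varepsilon^2h^2}{m^3\Gamma^2}.$$
Substitute $\varepsilon=h^2/(8\Gamma\ell^2\sqrt n)$ and use $m,\Gamma\le\ell^C$. This proves the bound on the gap. The bound on $d^2$ follows from (4), with $4\Gamma$ in place of $\Lambda$. ∎

### C.5 The end of the curve cannot be found in time

**Lemma 8.** *For every assistant there are spread vectors for which, with probability at least $1/2$, none of $x(A^1),\dots,x(A^t)$ is within $h\ell$ of $\gamma([n-1,n])$.*

*Proof.* Let the vectors be random again. Define $H^{(j)}$ like $H$, but integrate only over $[-2,j]$. Set $H^{(j)}=0$ if $v_0,\dots,v_j$ are not spread. Then $H^{(j)}$ depends only on $v_0,\dots,v_j$, and $|H^{(j)}|\le C$ always.

Let $F^{(j)}(a)$ be given by (7) and (8) with $H^{(j)}$ in place of $\hat H$. Changing all $f_i$ by at most $\eta$ changes the density (8) by at most $4\eta$. That density is at least $1/2$. Consequently,
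$$\chi^2\big(F^{(j)}(a)\,\|\,F^{(j-1)}(a)\big)\le C\varepsilon^2\le C/n.\tag{9}$$

Consider an auxiliary process with phases $j=1,\dots,n-1$, each of $n$ stages. In phase $j$, outcomes are drawn from $F^{(j)}$. The phases cover at least $t$ stages. Let $E_j$ be the event that some forecast $a$ in phase $j$ has $x(a)$ within $h\ell$ of $\gamma([j,n])$.

To bound its probability, first use $F^{(j-1)}$ in phase $j$ instead, and call the resulting law $\mathbb P_0$. Under $\mathbb P_0$, all forecasts through that phase are independent of $v_j,\dots,v_n$.

Suppose $x$ is within $h\ell$ of $\gamma([j,n])$, and let $\tilde x$ be its last $p$ coordinates. Then there are adjacent indices $i,i'\ge j$ such that $v_i$ is within $12h\ell\le\zeta$ of $\mathrm{span}(\tilde x,v_{i'})$. By (5),
$$\mathbb P_0(E_j)\le2n(n+1)t^{-11}\le t^{-9}.$$
By (9) and successive conditioning, the likelihood ratio for the $n$ altered stages has second moment at most $(1+C/n)^n\le C$ under $\mathbb P_0$. Cauchy–Schwarz gives $\mathbb P(E_j)\le Ct^{-9/2}$ in the auxiliary process. So, with probability $1-o(1)$, the vectors are spread and no $E_j$ occurs.

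For spread vectors, $F(a)$ and $F^{(j)}(a)$ differ negligibly in total variation whenever $x(a)$ is farther than $h\ell$ from $\gamma([j,n])$. We can therefore couple the real and auxiliary processes so that, except with negligible probability, they agree until some $E_j$ occurs. Every set $\gamma([j,n])$ with $j\le n-1$ contains $\gamma([n-1,n])$. Averaging over the spread vectors gives the required realization. ∎

**Proof of Theorem 3.** For (a), take $p=\lfloor\min(\Lambda^{1/3},\ell)\rfloor$. Then $4\Gamma\le Cp^{5/2}\le\Lambda$ for large $\Lambda$, and $t^{-72/p}\ge c\,t^{-C\Lambda^{-1/3}}$. Apply Lemmas 7 and 8.

For (b), take $p=\lfloor\ell\rfloor$ and $N=\lceil\ell^4\rceil$. Replace $\varphi_j$ by
$$\varphi_j(y)=(y-c_j)\,\mathbb P\big(|\mathrm{Bin}(N,y)/N-c_j|<w/2\big).$$
This is a polynomial of degree at most $N+1$, bounded by one and $(N+1)$-Lipschitz. Multiply $\Gamma$ by $N+1$, so that the stated properties of $I_e$ still hold and $\Gamma\le\ell^C$.

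By Hoeffding's inequality, the new $\varphi_j$ is within $2e^{-Nw^2/8}$ of the old one on every $J_i$. Hence $x_j(F(a))=f_j$ holds up to a negligible error, and Lemmas 7 and 8 remain valid.

The utilities are now polynomials in $y$ of degree at most $D=N+1$, whose coefficient vectors have $\ell_1$ norm at most $C^N$. The tastes have density at most $4\Gamma$. Thus (1) holds with $\alpha=1$ and $\log\Lambda\le CN$. ∎

## References

- C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.
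- N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.
- G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.
- D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 109, 2018.
- D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129, 2021.
- P. Geiger, M. Besserve, J. Winkelmann, C. Proissl, and B. Schölkopf. Coordinating users of shared facilities via data-driven predictive assistants and game theory. *UAI*, 2019.
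- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.
- S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74, 2008.
- J. C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, and É. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.
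- V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
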